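# Sigmoidal Programming with Few Constraints Is Fixed-Parameter Tractable to Any Additive Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $m$ linear constraints, one convex relaxation maximizes a sum of $n$ sigmoidal functions to within an error proportional to $m$. Reducing this error by branch and bound can take time exponential in $n$, even when $m=1$. We show that the exponential dependence on $n$ is avoidable. For a sum of Lipschitz univariate functions on bounded intervals, our randomized algorithm finds an exactly feasible point with additive error $\epsilon$. It runs in time $(2m(1+\kappa/\epsilon))^{O(m^2)}$ times a fixed polynomial in the input length and $V/\epsilon$, where $\kappa$ bounds the nonconcavity of one term and $V$ bounds its Lipschitz constant times the length of its interval. The constraints need no conditioning, sign, or interior point assumption. The result follows from a similar theorem for integer programs in which the constraints hold exactly and integrality holds to a tolerance. Any improvement of the exponent $m^2$ would carry over to exact 0-1 integer programming.

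## 1 Introduction

### 1.1 Overview

Udell and Boyd (2015) introduced sigmoidal programming and observed that instances with few constraints are solved quickly. Their theory explains this only at coarse accuracy. The error of the first relaxation depends on the number of constraints $m$ and not on the number of variables $n$. Below that error, their bound on the number of subproblems has the form $(m/\epsilon)^n$ at best. They ask whether the small number of constraints can be exploited further.

We show that, at every accuracy, the exponential part of the running time can be made independent of $n$. The sigmoidal shape turns out to be unnecessary: Lipschitz continuity is enough.

The main difficulty is exact feasibility. Dynamic programming over rounded resource totals leaves a residual in the constraints. A thin feasible set may contain no point near the rounded solution, and the relaxation may differ from every good solution in a large number of coordinates.

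We overcome this in two steps. First, a sunflower argument shows that some nearly optimal solution is *flexible*, meaning that a few of its variables can cancel a large family of residuals exactly. Second, we describe that family using $O(m)$ extra linear constraints, and draw their right-hand sides at random. With sufficient probability, the resulting linear program agrees with a nearly optimal solution on all but a few variables. Dynamic programming then finishes the job.

The result is theoretical. Its constants are large, and we have not implemented the algorithm.

### 1.2 Outline

We state the problem and a discrete version of it in §2, give applications in §3, and review earlier work in §4. The theorems appear in §5 and the algorithm in §6. Appendix A analyzes the algorithm. Appendix B reduces sigmoidal programs to the discrete problem and proves the lower bounds.

## 2 Problem definition

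We study the problem

$$
\begin{array}{ll}
\text{maximize} & \sum_{i=1}^n f_i(x_i)\\
\text{subject to} & Ax=b,\quad l\le x\le u,
\end{array}
\tag{1}
$$

where $A$ has $m\ge1$ rows and the data $A,b,l,u$ are rational. An inequality counts as one row, after adding a bounded slack variable with zero objective. We assume that (1) is feasible, and write $p^\star$ for its optimal value.

An oracle evaluates each $f_i(x)-f_i(l_i)$ to any requested accuracy. We are also given two constants.

- The number $V$ bounds the Lipschitz constant of each $f_i$ times $u_i-l_i$.
- The number $\kappa$ bounds the nonconcavity: for all $i$, all $x,x'\in[l_i,u_i]$, and all $\theta\in[0,1]$,

$$
(1-\theta)f_i(x)+\theta f_i(x')-f_i\big((1-\theta)x+\theta x'\big)\le\kappa\theta. \tag{2}
$$

One can always take $\kappa=2V$. Concave terms place no restriction on $\kappa$.

### 2.1 Selections

Let $S_1,\dots,S_n\subset\mathbf Q^d$ be explicitly listed finite sets, which we call *blocks*. A *selection* $y$ assigns a probability distribution $y_i$ on $S_i$ to each block. Write $\mu_i(y)$ for the mean of $y_i$, and call $\sum_i\mu_i(y)$ the *total* of $y$.

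Given $b\in\mathbf Q^d$, a selection is *feasible* if its total is $b$. The feasible selections form a polytope $\mathcal P$, which we assume is nonempty.

A block is *pure* in $y$ if $y_i$ is a point mass, which we then identify with its point. The *impurity* of $y$ is

$$
\phi(y)=\sum_{i=1}^n\Big(1-\max_{s\in S_i}y_i(s)\Big).
$$

The *selection problem* is to minimize $\phi$ over $\mathcal P$. Since $\phi$ is concave, its minimum $\phi^\star$ is attained at a vertex.

We will often use the following count. If a polytope of selections is defined by $r$ linear constraints, then its vertices have at most $n+r$ nonzero entries, and hence at most $r$ impure blocks.

## 3 Applications

**Allocation.** Bidding under $m$ budgets and network utility maximization over $m$ links have the form (1). For fixed $m$, $V$, and $\epsilon$, our running time is a polynomial in the input length whose degree does not depend on these parameters. The error is absolute, even when the optimal value grows with $n$. The political positioning model of Udell and Boyd has a constraint for each term, so our result does not help there.

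**Integrality tolerances.** Integer programming solvers accept variables that are close to integers. For 0-1 systems, our result makes this notion of a solution tractable when there are few constraints. If $Ax=b$ has a 0-1 solution, we find $x\in[0,1]^n$ with

$$
Ax=b,\qquad \sum_i\min(x_i,1-x_i)\le\epsilon
$$

in randomized time $(m/\epsilon)^{O(m^2)}$ times a fixed polynomial in the input length, for any $\epsilon\le1/2$. To see this, let $S_i$ consist of $0$ and the $i$th column of $A$. The entries of $A$ may be arbitrarily large, and $\epsilon$ bounds the *sum* of all deviations.

## 4 Related work

**Duality gaps.** Bounds proportional to $m$ come from the Shapley–Folkman lemma (Aubin and Ekeland 1976, Udell and Boyd 2016). They have been refined by Bi and Tang (2016) and Kerdreux et al (2017), and attained with first-order methods by Dubois-Taine and d'Aspremont (2024). Dey and Xu (2026) give smoothness conditions under which the gap vanishes asymptotically. These works control the gap of a relaxation. Our concern is to reach a prescribed accuracy when that gap is large.

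**Approximation algorithms.** Srivastava and Bullo (2014) give constant-factor algorithms for knapsack problems with sigmoid utilities. The closest result we know is due to Brinkop et al (2026). They solve integer programs with $m$ constraints in time $f(m,\epsilon)$ times a polynomial, allowing each constraint to be violated by $\epsilon$ times the largest matrix entry. For 0-1 systems, rounding our solution gives a guarantee of that kind. A nearly feasible integer point, however, need not lie near any feasible point. If both integrality and feasibility must be exact, even the knapsack problem with two constraints has no efficient approximation scheme unless FPT $=$ W[1] (Kulik and Shachnai 2010).

**Integer programming.** Eisenbrand and Weismantel (2020) solve bounded integer programs with integer entries of magnitude at most $\Delta$ in time $(m\Delta)^{O(m^2)}$ times a polynomial. We follow their plan of using dynamic programming near a linear programming solution. Their proximity bound depends on $\Delta$, so we need a different linear program. Rohwedder and Węgrzycki (2025) show that improving the exponent to $m^{2-\delta}$ for 0-1 data is equivalent to the same improvement for several other problems.

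**Borrowed tools.** Erdős and Sárközy (1992) used sunflowers to find disjoint subsets with equal sums. Maximal dissociated sets are standard in additive combinatorics (Tao and Vu 2006). The extension argument in Lemma 5 is a property of coherent mixed subdivisions (Huber and Sturmfels 1995).

## 5 Complexity

**Approximation guarantees.** Let $\ell$ denote the input length. Every polynomial below has degree bounded by an absolute constant.

**Theorem 1.** *Under the assumptions of §2, there is a randomized algorithm that, given $\epsilon>0$, returns a feasible point of (1). With probability at least $1/2$, its value is at least $p^\star-\epsilon$. The running time, including oracle calls, is*

$$
\big(2m(1+\kappa/\epsilon)\big)^{O(m^2)}\operatorname{poly}(\ell,V/\epsilon).
$$

Repetition makes the failure probability as small as desired. Theorem 1 follows from its discrete counterpart.

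**Theorem 2.** *There is a randomized algorithm that, given a feasible selection problem and $\epsilon\in(0,1/2]$, returns $y\in\mathcal P$. With probability at least $1/2$, it satisfies $\phi(y)\le\phi^\star+\epsilon$. The running time is $(d/\epsilon)^{O(d^2)}\operatorname{poly}(\ell)$.*

**Hardness.** The next proposition shows what limits an improvement. Part (a) makes a reduction of Udell and Boyd (2015) quantitative, and part (b) adapts the example of Jeroslow (1974).

**Proposition 1.** *Let $f_i(x)=x(x-1)$ on $[0,1]$, so that we can take $V=\kappa=1$.*

*(a) Suppose $A$ and $b$ are integral, and the entries of $A$ have magnitude at most $\Delta$. Then solving (1) to accuracy $1/(4\Delta)$ decides whether $Ax=b$ has a 0-1 solution.*

*(b) Let $n$ be odd, and impose the single constraint $\sum_i x_i=n/2$. Any branch and bound method using rectangles and concave envelope bounds needs at least $2\binom{n}{(n-1)/2}$ rectangles to certify an accuracy $\epsilon<1/4$.*

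By (a), Theorem 1 recovers the Eisenbrand–Weismantel bound for 0-1 feasibility, with a randomized algorithm. An exponent $m^{2-\delta}$ in Theorem 1, even for $\epsilon=1/4$, would give a randomized algorithm that breaks the barrier studied by Rohwedder and Węgrzycki. Taking $m=1$ gives subset sum, so a running time polynomial in $\ell$ and $\log(1/\epsilon)$ would imply NP $=$ RP. By (b), no rule for splitting rectangles can achieve Theorem 1.

## 6 Method

We now describe the algorithm for the selection problem.

> **Algorithm 1** Search around random anchors
>
> **given** blocks $S_i$, target $b$, tolerance $\epsilon$
> **compute** a vertex $z$ of $\mathcal P$ and the range norm of $\mathcal P$
> **prune** the moves away from $z$
> **compute** a feature vector for each remaining move
> **repeat** $P^{O(d^2)}$ times
> &emsp;**draw** a total for the features, and solve a linear program to get an anchor $\hat z$
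> &emsp;**search** within distance $L$ of $\hat z$, to accuracy $\epsilon/2$
> **return** the least impure feasible selection seen, including $z$

**Parameters.** Let $N=2+\sum_i|S_i|$. For a sufficiently large absolute constant $C$, set

$$
P=\lceil Cd\log_2N/\epsilon\rceil,\qquad \eta=P^{-20},\qquad Q=P^{22},
$$

$$
t_0=Q^{-(d+3)},\qquad \lambda=t_0/P^4,\qquad T=P^{30}/t_0,\qquad L=P^{Cd}.
$$

Thus $1/\eta$ is polynomial in $P$, while $1/\lambda$, $T$, and $L$ are $P^{O(d)}$.

**Range norm.** A *spanner* of a compact set $X$ is a basis of its linear span, chosen from $X$, in which every point of $X$ has coordinates in $[-2,2]$. One can be found with polynomially many linear optimizations over $X$ (Awerbuch and Kleinberg 2008).

For a nonempty polytope $\mathcal Q\subseteq\mathcal P$, take a spanner $e_1,\dots,e_k$ of

$$
\{\mu_i(y)-\mu_i(y') : 1\le i\le n,\ \ y,y'\in\mathcal Q\}.
$$

We can take $e_j=\mu_{i_j}(y^{j+})-\mu_{i_j}(y^{j-})$, where $y^{j+}$ and $y^{j-}$ are vertices of $\mathcal Q$. On $E=\operatorname{span}(e_1,\dots,e_k)$, the *range norm* is $\|\sum_jv_je_j\|=\max_j|v_j|$. Then

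$$
\|\mu_i(y)-\mu_i(y')\|\le2\qquad(y,y'\in\mathcal Q). \tag{3}
$$

Except in the proof of Lemma 1, we take $\mathcal Q=\mathcal P$.

**Room.** A selection $y$ has *room* $r$ if, entrywise for every $i$,

$$
y_i\ge r\sum_{j:\,i_j=i}\big(y_i^{j+}+y_i^{j-}\big).
$$

In that case we can shift its total by any $v=\sum_jv_je_j$ with $\|v\|\le r$. We add $v_j(y_{i_j}^{j+}-y_{i_j}^{j-})$ to block $i_j$ for each $j$. This uses at most $\|v\|$ of the room and adds at most $d\|v\|$ to the impurity.

**Search.** An *anchor* is a selection $\hat z$, possibly infeasible, in which every block is pure. The distance from $y$ to $\hat z$ is $\sum_i(1-y_i(\hat z_i))$.

**Lemma 1.** *Let $L\ge d$ be any integer and $\epsilon\in(0,1/2]$. Let $\mathcal Q$ consist of the feasible selections within distance $L$ of a given anchor. If $\mathcal Q\ne\emptyset$, we can find $y\in\mathcal P$ with $\phi(y)\le\min_{\mathcal Q}\phi+\epsilon$ in deterministic time $(L/\epsilon)^{O(d)}\operatorname{poly}(\ell)$.*

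Taking $L=\max(n,d)$ already gives a polynomial algorithm for fixed $d$. The remaining steps remove $d$ from the exponent of $n$.

**Pruning.** Fix a vertex $z$ of $\mathcal P$. A *move* consists of a block $i$ that is pure in $z$ and a point $s\in S_i\setminus\{z_i\}$ with $s-z_i\in E$ and $\|s-z_i\|\le2$. Its *vector* is $s-z_i$. By (3), if a feasible selection is also pure at $i$, then it either chooses $z_i$ or makes a move.

Initially all moves are *live*. For a basis $B$ of $E$, write $|v|_B$ for the largest absolute coordinate of $v$ in that basis. Repeat the following steps.

1. Find a spanner $B$ of the live vectors together with $\lambda e_1,\dots,\lambda e_k$.
2. Partition $\{|v|_B\le2\}$ into cubical cells of side $\eta$. For each cell, maximize over $\mathcal P$ the total mass placed on live moves in that cell. If the maximum is less than $T$, declare these moves *dead*.
3. Find a spanner $B'$ of the remaining live vectors together with $\lambda e_1,\dots,\lambda e_k$. Stop if $|v|_{B'}\le4d$ for every $v\in B$.

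From now on, $B$, $B'$, and the cells are those of the last round. In particular,

$$
|v|_{B'}\le4d^2|v|_B\qquad(v\in E). \tag{4}
$$

**Generators.** Greedily choose a maximal list of live vectors such that every nontrivial combination with coefficients in $\{-1,0,1\}$ has $B$-norm greater than $\eta$. Append the live vectors in $B'$. Call the resulting *generators* $g_1,\dots,g_D$, and write $G\alpha=\sum_j\alpha_jg_j$.

By maximality, each live vector $v$ has a *label* $\pi(v)\in\{-1,0,1\}^D$ with

$$
|v-G\pi(v)|_B\le\eta. \tag{5}
$$

**Features.** The labels have too many coordinates, so we project out short relations among the generators. Give $\mathbf R^D$ the Euclidean norm

$$
\|\alpha\|_*^2=\|\alpha\|_2^2+\eta^{-2}\|B^{-1}G\alpha\|_2^2,
$$

where $B^{-1}$ takes coordinates in the basis $B$.

Start with the lattice $\mathbf Z^D$. While the current lattice has a nonzero vector of length at most $P^{10}$, project it onto the orthogonal complement of a shortest one. Let $\Lambda$ be the final lattice, $E'$ its span, and $\Pi$ the orthogonal projection onto $E'$. Distances in $E'$ are measured by $\|\cdot\|_*$.

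**Lemma 2.** *The pruning, generators, labels, and lattice can be computed in time $P^{O(d)}\operatorname{poly}(\ell)$. Moreover:*

*(a) Every feasible selection places total mass at most $P^{O(d)}$ on dead moves.*

*(b) We have $D\le P^2$, $\dim E'=O(d)$, and $\det\Lambda\le P^{O(d)}$.*

*(c) If $\Pi\alpha$ is within distance $1$ of $\Lambda$, then some $\nu\in\mathbf Z^D$ satisfies $\|\alpha-\nu\|_\infty\le P^{11}$ and $|G(\alpha-\nu)|_B\le P^{-9}$.*

The *feature* of a live move with vector $v$ is $(v,\Pi\pi(v))\in E\times E'$. The choice $z_i$ has feature zero. We write points of this space as $w=(w^1,w^2)$ and denote its dimension by $q=O(d)$. Zero-dimensional spaces are given volume one.

**Anchors.** Choose a rational orthogonal basis $e'_j$ of $E'$ with lengths in $[1/8,1/4]$. Let $\Omega$ be the cross-polytope with vertices $(\pm\lambda e_j/8,0)$ and $(0,\pm e'_j)$. By (5), labels have $\|\cdot\|_*$-norm at most $P^{22}$, so every feature lies in $(P^{25}/\lambda)\Omega$.

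Form a *lifted* selection problem. Each block that is pure in $z$ offers the features of $z_i$ and of its live moves. One dummy block offers the vertices of $\Omega$. Let $U$ be the polytope of attainable totals $w$ with $\|w^1\|\le5L$. It contains $\Omega$.

Choose a rational grid $\Gamma$ that contains every feature and whose centered cell lies in $\Omega/2$. For example, in the coordinates given by the vertices of $\Omega$, use $H^{-1}\mathbf Z^q$ for a common denominator $H\ge q$.

To draw an anchor, take a spanner of $U$. Draw coordinates in this basis uniformly from $[-4,4]^q$, and round the resulting point to $w\in\Gamma$. If $w\notin U$, discard the draw. Otherwise let $y(w)$ be the lexicographically smallest lifted selection with total $w$. It is a vertex, so it has at most $q$ impure blocks.

The anchor $\hat z$ copies the choices of $y(w)$ in its pure blocks and uses $z_i$ in its impure blocks. It is arbitrary in the blocks that are impure in $z$.

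**Convergence.** Appendix A proves the following statement.

**Proposition 2.** *With probability at least $P^{-O(d^2)}$, a draw produces an anchor within distance $L$ of a feasible selection whose impurity is at most $\phi^\star+\epsilon/2$.*

Together with Lemmas 1 and 2, this shows that Algorithm 1 succeeds with probability at least $1/2$ in time $P^{O(d^2)}\operatorname{poly}(\ell)$. Since $(\ln N)^r\le r!\,N$ for every positive integer $r$, this time is $(d/\epsilon)^{O(d^2)}\operatorname{poly}(\ell)$. Theorem 2 follows.

## 7 Conclusion and future work

A small number of linear constraints makes separable Lipschitz problems tractable at any fixed additive accuracy, with exact feasibility. Several questions remain.

**Dependence on accuracy.** Lemma 1 has exponent $O(d)$ on both $n$ and $1/\epsilon$. Theorem 2 has a constant exponent on $n$ and exponent $O(d^2)$ on $1/\epsilon$. Is time $f(d)\epsilon^{-O(d)}\operatorname{poly}(\ell)$ possible?

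**Randomness.** Only the choice of anchors is random. Can a short deterministic list replace it?

**Practical splitting rules.** The lattice $\Lambda$ identifies a few linear combinations of the choices that should be nearly integral. Can a solver profit from branching on them?

## A Convergence proof

### A.1 Search

*Proof of Lemma 1.* Use the range norm of $\mathcal Q$. A vertex of $\mathcal Q$ has at most $d+1$ impure blocks, so it differs from the anchor in at most $L+d+1\le3L$ blocks.

Compute any vertex $y^0$, and let $y^\star$ be a vertex minimizing $\phi$. They differ in at most $6L$ blocks. The differences $\mu_i(y^\star)-\mu_i(y^0)$ have norm at most $2$ and sum to zero.

Put $r=\epsilon/(25dL)$ and $\delta=r/(6L)$. Cover the ball of radius $2$ by closed grid cubes of side $\delta$. For each block $i$ and each cube, find the least impure distribution whose mean minus $\mu_i(y^0)$ lies in that cube, if one exists. This takes one linear program for each point of $S_i$.

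Now replace at most $6L$ blocks of $y^0$ by such distributions. Require the sum of the corresponding cube centers to have norm at most $3L\delta$, and minimize the total impurity. This is a dynamic program over the blocks. Its state is the number of replacements and the sum of the centers, which gives $(L/\epsilon)^{O(d)}$ states.

The cubes determined by $y^\star$ are admissible. Hence the result $y'$ satisfies $\phi(y')\le\phi(y^\star)$. Its total is within $6L\delta=r$ of $b$, and it differs from the anchor in at most $9L$ blocks.

Form the mixture

$$
(1-2kr)y'+r\sum_j(y^{j+}+y^{j-}).
$$

Each $y^{j\pm}$ differs from $y'$ in at most $12L$ blocks, so mixing adds at most $24dLr$ to the impurity. The mixture has room $r$, and its total is still within $r$ of $b$. Shifting the total to $b$ adds at most $dr$. The overall increase is at most $\epsilon$. □

### A.2 Pruning and features

*Proof of Lemma 2.* Let $K$ be the symmetric convex hull of the live vectors and the vectors $\lambda e_j$. Suppose a round does not stop. Then some $B'$-coordinate exceeds $4d$ on the old body $K$, but has absolute value at most $2$ on the new one.

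A central slab of relative width $\omega$ contains at most a fraction $k\omega$ of a symmetric convex body of dimension $k$. Indeed, the central section is the largest parallel section, and the body contains a double cone over that section. Thus this round at least halves the volume of $K$.

In the coordinates $e_j$, that volume stays between $(2\lambda)^k/k!$ and $4^k$. So there are at most $1+d\log_2(2d/\lambda)\le P^4$ rounds. Each round has at most $(5/\eta)^d$ cells, and the moves killed in one cell carry mass less than $T$ in any feasible selection. This proves (a).

If the greedy list has length $D_0$, its subset sums are more than $\eta$ apart and have $B$-norm at most $2D_0$. Hence $2^{D_0}\le(1+4D_0/\eta)^d$. It follows that $D=O(d\log P)$, and in particular $D\le P^2$. The list and the labels can be found by enumerating $3^D=P^{O(d)}$ signed sums.

The matrix $B^{-1}G$ has rank at most $d$ and entries in $[-2,2]$. In the norm $\|\cdot\|_*$, therefore,

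$$
\det\mathbf Z^D\le(1+4dD/\eta^2)^{d/2}=P^{O(d)}.
$$

The sublattice $\Lambda_0=\mathbf Z^D\cap\ker\Pi$ has determinant at least $1$, because $\|\cdot\|_*\ge\|\cdot\|_2$. Hence $\det\Lambda=\det\mathbf Z^D/\det\Lambda_0\le P^{O(d)}$.

If $D'=\dim E'$ is positive, Minkowski's theorem gives $P^{10}<\sqrt{D'}(\det\Lambda)^{1/D'}$. Since $\sqrt{D'}\le P$, we get $D'=O(d)$. This proves (b). Each shortest vector can be found in time $2^{O(D)}$ times a polynomial (Micciancio and Voulgaris 2013), which gives the stated running time.

For (c), subtract an integer vector from $\alpha$ so that its projection has norm at most $1$. By construction, $\Lambda_0$ has a basis whose Gram–Schmidt vectors have length at most $P^{10}$. Rounding successively along this basis, from last to first, gives $\nu\in\mathbf Z^D$ with

$$
\|\alpha-\nu\|_*^2\le1+DP^{20}/4\le P^{22}.
$$

Both claims in (c) follow from the definition of the norm. □

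### A.3 A flexible solution

We first show that any collection of bounded vectors contains many disjoint bundles with almost equal sums.

**Lemma 3.** *Consider $r\ge1$ items, each with a vector in $E$ of norm at most $4P^{14}$. There are at least $r/(2P^8)$ disjoint nonempty bundles, each of at most $P^4$ items, whose sums are pairwise within $\lambda/n$.*

*Proof.* Put $h=P^4$. If $r\le2h^2$, one item suffices.

Otherwise, the sums of the $h$-element subsets lie in at most $(9P^{18}n/\lambda)^d$ cubes of side $\lambda/n$. The binary logarithm of this number is $d\log_2n+O(d^2\log P)\le h$. Some cube therefore receives at least $\binom rh2^{-h}\ge(r/2h)^h$ subsets.

The sunflower lemma (Erdős and Rado 1960) states that any family of more than $h!(a-1)^h$ sets of size $h$ contains $a$ sets whose pairwise intersections all coincide. It applies here with $a=\lceil r/(2h^2)\rceil\ge2$. Removing the common intersection gives the bundles. □

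A *switch* for the generator $g_j$ is a block $i$ together with a move whose vector $v$ satisfies $|v-g_j|_B\le\eta$. The switch is *off* in a selection that is pure at $z_i$, and *on* in one that is pure at $z_i+v$.

A *kit* consists of $P^{12}$ switches that are on and $P^{12}$ that are off for each generator, all in distinct blocks. It has at most $2P^{14}$ blocks. If $D=0$, kits are empty and the steps concerning them are omitted.

**Lemma 4.** *There is a feasible selection $y'$ that has room $\lambda$, contains a kit, has at most $P^{20}$ impure blocks, and satisfies $\phi(y')\le\phi^\star+\epsilon/4$.*

*Proof.* Let $y^\star$ be an optimal vertex. We construct a feasible selection with room and many kits, and then move a short way toward it while keeping almost every block pure.

*The destination.* The cell of each generator $g_j$ survived the last round. So some vertex $y^{(j)}$ of $\mathcal P$ places mass at least $T$ on moves in that cell. Let $\bar y$ be the average of the list consisting of $z$, all $y^{j\pm}$, and all $y^{(j)}$. This list has $p\le P^3$ members.

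Let $F_0$ consist of the blocks $i_1,\dots,i_k$ and all blocks that are impure in $y^\star$ or in a member of the list. Then $|F_0|\le d(p+2)$.

Greedily choose disjoint sets $I_1,\dots,I_D$ outside $F_0$, each of size at least $T/(2P^2)$, such that $y^{(j)}$ makes a move in the cell of $g_j$ at every block of $I_j$. These are switches for $g_j$. In each of them, $\bar y$ gives mass at least $1/p$ to both the on and the off position.

Consider the feasible selections that agree with $\bar y$ on $F_0$ and, for every $j$, give total mass at least $|I_j|/p$ to each of the two positions in $I_j$. This polytope contains $\bar y$. Let $\tilde y$ be one of its vertices. It has at most $d+2D$ impure blocks outside $F_0$. Add these to $F_0$ to obtain a set $F$ with $|F|\le P^5$.

Outside $F$, both $y^\star$ and $\tilde y$ are pure. Moreover, each $I_j\setminus F$ contains at least $T/P^6$ switches that are on in $\tilde y$, and at least as many that are off. So $\tilde y$ contains $T/P^{18}=P^{12}/t_0$ disjoint kits outside $F$.

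*Classes of bundles.* Put $v_i=\mu_i(\tilde y)-\mu_i(y^\star)$. Then $\|v_i\|\le2$ and $\sum_iv_i=0$.

Apply Lemma 3 to the kits, giving each kit the sum of its vectors $v_i$. We obtain a class of $N_0\ge1/t_0$ bundles of kits. Call it class $0$.

Next apply Lemma 3 repeatedly to the individual blocks outside $F$ and class $0$, removing the bundles found each time. This partitions those blocks into classes $1,\dots,c_0$, where $c_0\le1+2P^8\ln n\le P^{10}$.

Let $N_c$ be the number of bundles in class $c$, and let $W_c$ be the sum of all its vectors. Each of its bundles has sum within $\lambda/n$ of $W_c/N_c$, and contains at most $2P^{18}$ blocks.

The system

$$
\sum_{c\ge1}\beta_cW_c=\sum_{c\ge1}W_c,\qquad \sum_{c\ge1}\beta_c=c_0,\qquad \beta\ge0
$$

is satisfied by $\beta=\mathbf 1$. Take a basic solution, and set $\beta_0=1$. At most $d+2$ of the weights are nonzero, all are at most $P^{10}$, and

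$$
\sum_{i\in F}v_i+\sum_{c\ge0}\beta_cW_c=0. \tag{6}
$$

*The step.* By Dirichlet's simultaneous approximation theorem, there is a multiple $t$ of $t_0$, with

$$
t_0\le t\le Q^{d+2}t_0=1/Q,
$$

such that every $t\beta_cN_c$ is within $1/Q$ of an integer. Note that $t\beta_c<1$.

Define $y'_i=(1-\theta_i)y^\star_i+\theta_i\tilde y_i$ as follows. On $F$, set $\theta_i=t$. In class $c$, set $\theta_i=1$ on $\lfloor t\beta_cN_c\rfloor$ bundles. On one further bundle, set $\theta_i$ equal to the fractional part of $t\beta_cN_c$. Set $\theta_i=0$ elsewhere.

There are at most $n$ bundles, so (6) shows that the total of $y'$ is within $\lambda$ of $b$. On $F_0$ we have $y'_i\ge t\bar y_i$, so $y'$ has room $t/p\ge2\lambda$. Shift its total to $b$, which leaves room $\lambda$.

Since $tN_0\ge1$, the selection contains a whole kit. It has at most $|F|+2(d+2)P^{18}\le P^{20}$ impure blocks. Finally, on each partially changed bundle, $\theta_i$ is within $1/Q$ of $0$ or $1$. Hence

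$$
\phi(y')\le\phi^\star+t|F|+2(d+2)P^{18}/Q+d\lambda\le\phi^\star+\epsilon/4.\qquad\square
$$

### A.4 Good anchors

Fix $y'$ from Lemma 4. Let $R$ consist of

- the blocks of one kit in $y'$,
- the blocks $i_1,\dots,i_k$,
- the blocks that are impure in $y'$ or $z$, and
- the blocks where $y'$ is pure and makes a dead move.

By Lemmas 2 and 4, $|R|\le L$.

Outside $R$, the selection $y'$ chooses $z_i$ or makes a live move. Let $w_\star$ be the sum of these features. Since $y'$ and $z$ have the same total,

$$
\|w_\star^1\|=\Big\|\sum_{i\in R}\big(\mu_i(y')-\mu_i(z)\big)\Big\|\le2L,\qquad w_\star^2\in\Lambda.
$$

For $w\in U\cap\Gamma$, let $h(w)$ be the total of $y(w)$ over the blocks outside $R$, excluding the dummy. Call $w$ *good* if

$$
\|h(w)^1-w_\star^1\|\le\lambda/2,\qquad \operatorname{dist}(h(w)^2,\Lambda)\le1. \tag{7}
$$

The algorithm does not know $R$. The next lemma shows that it does not need to.

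**Lemma 5.** *A draw is good with probability at least $P^{-O(d^2)}$.*

*Proof.* Let $Y$ be the polytope of totals attainable by the lifted blocks outside $R$, excluding the dummy. Put

$$
U_-=\{w\in Y+\Omega/2:\ \|w^1\|\le8L\}.
$$

*Removing $R$ loses little volume.* With $\rho=1+LP^{25}/\lambda$, we have $U\subseteq U_-+\rho\Omega$. Also $w_\star+\Omega/2\subseteq U_-$, so $\rho\Omega\subseteq2\rho(U_--w_\star)$. By convexity,

$$
\operatorname{vol}U\le(1+2\rho)^q\operatorname{vol}U_-. \tag{8}
$$

*Many points of $U_-$ are suitable.* By Lemma 2(b), there is an integer $J=P^{O(d)}$ such that $J+1$ balls of radius $1/4$ have total volume greater than $\det\Lambda$. These balls embed in the torus $E'/\Lambda$. Hence, for any $a\in E'$, one of $a,2a,\dots,Ja$ is within $1/2$ of $\Lambda$.

Set $\sigma=\lambda/(100JL)$, and define

$$
X=\{w\in U_-:\ \|w^1-w_\star^1\|\le\lambda/8,\ \ \operatorname{dist}(w^2,\Lambda)\le1/2\}.
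$$

For every $w\in U_-$, some $j\in\{1,\dots,J\}$ satisfies $w_\star+j\sigma(w-w_\star)\in X$. One value of $j$ works for at least a fraction $1/J$ of $U_-$. Therefore

$$
\operatorname{vol}X\ge\sigma^q\operatorname{vol}U_-/J. \tag{9}
$$

Round the points of $X$ to $\Gamma$. If $\gamma$ is the volume of a grid cell, this gives at least $\operatorname{vol}X/\gamma$ grid points. All of them lie in $X+\Omega/2\subseteq Y+\Omega$.

*Each such point extends to a different good draw.* There is a linear cost $c$ whose unique minimizer is $y(w)$ for every attainable $w$. Indeed, take coefficients $\delta,\delta^2,\dots$ with $\delta>0$ small enough. One $\delta$ works for all $w$, because the edge directions are among the finitely many circuits of a fixed constraint matrix.

Let $w_-$ be one of the rounded points. Minimize $c$ over the selections with total $w_-$ that use only the dummy and the blocks outside $R$. By linear programming duality, there is a price vector $\xi$ such that, in each block, the solution is supported on choices minimizing cost minus $\langle\xi,\text{feature}\rangle$.

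In each lifted block of $R$, make a pure choice minimizing the same expression. Let $w$ be the total of the extended selection. The price $\xi$ certifies its optimality, so this selection is $y(w)$.

All features lie in $\Gamma$, so $w\in\Gamma$. Also $\|w^1\|\le2L+1+2L\le5L$, so $w\in U$. Removing the dummy shows that $h(w)\in w_-+\Omega\subseteq X+\tfrac32\Omega$, which implies (7). Finally, $y(w)$ determines $w_-$, so distinct points $w_-$ give distinct good draws.

*Counting.* The sampling parallelepiped has volume at most $8^qq!\operatorname{vol}U$, because $U$ contains the simplex spanned by $0$ and its spanner. The cell of every grid point of $U$ lies in $\tfrac32U$, and hence inside this parallelepiped. By (8) and (9), a draw is good with probability at least

$$
\frac{\sigma^q}{J(1+2\rho)^q\,8^qq!}=P^{-O(d^2)}.
$$

The cells have rational descriptions of polynomial length. Sampling with polynomially many random bits therefore preserves the probability of each cell to within a factor of two. □

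### A.5 Exact repair

*Proof of Proposition 2.* Let $w$ be good, and let $\hat z$ be its anchor. Form the selection that agrees with $y'$ on $R$ and with $\hat z$ elsewhere. Its impurity is $\phi(y')$. We will make it feasible by changing only blocks of $R$.

In forming the anchor, we discarded the moves in the impure blocks of $y(w)$. Over such blocks outside $R$, let $v$ be the weighted sum of the discarded vectors, and let $\alpha$ be the weighted sum of their labels. There are at most $q$ such blocks, so

$$
\|\alpha\|_\infty\le q,\qquad |v-G\alpha|_B\le q\eta.
$$

The total of our selection is $b+e-v$, where $e=h(w)^1-w_\star^1$ has norm at most $\lambda/2$. We must add $v-e$.

*Whole switches.* Pure blocks contribute points of $\Lambda$ to $h(w)^2$. By (7), $\Pi\alpha$ is therefore within distance $1$ of $\Lambda$. Take $\nu$ from Lemma 2(c), so that $\|\nu\|_\infty\le2P^{11}$.

For each $j$, turn on $\nu_j$ switches of the kit if $\nu_j>0$, and turn off $|\nu_j|$ switches if $\nu_j<0$. This adds no impurity. The part $v'$ of $v$ that remains to be added satisfies

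$$
|v'|_B\le q\eta+P^{-9}+2DP^{11}\eta\le4P^{-7}.
$$

*Partial switches.* Each vector of $B'$ is either a generator or one of the vectors $\lambda e_j$. For a generator, the kit still has an unused switch in each position. By (4), reversing these two switches gives directions within $B'$-distance $4d^2\eta$ of the generator and of its negative. For $\lambda e_j$, the room supplies both directions exactly.

Work in the coordinates of $B'$. Every linear functional of $\ell_1$-norm one has value at least $1/d-4d^2\eta\ge1/(2d)$ on one of these $2k$ directions. Their convex hull thus contains the $B'$-ball of radius $1/(2d)$. By (4), $v'$ is a nonnegative combination of the directions with total weight at most

$$
2d\cdot4d^2\cdot4P^{-7}\le P^{-3}.
$$

Reverse each of the switches by the fraction prescribed in this combination. Use the room for the terms $\pm\lambda e_j$ and for $-e$. Together these have norm at most $\lambda P^{-3}+\lambda/2\le\lambda$, so the room suffices.

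The total is now exactly $b$, and the impurity is at most

$$
\phi(y')+P^{-3}+d\lambda\le\phi^\star+\epsilon/2.
$$

The selection agrees with $\hat z$ outside $R$, so its distance from $\hat z$ is at most $L$. Lemma 5 gives the probability bound. □

## B Reduction and hardness

*Proof of Theorem 1.* Normalize $f_i(l_i)=0$. We first relate impurity to objective value.

Let a random point $X\in[l_i,u_i]$ have finite support and an atom of mass $1-\theta$. In one dimension, the concave envelope is determined by mixtures of two points. By (2), it exceeds $f_i$ by at most $\kappa$. Replacing the mass outside the atom by its mean therefore loses at most $\kappa\theta$ in expected value. A second use of (2) gives

$$
f_i(\mathbf EX)\ge\mathbf Ef_i(X)-2\kappa\theta. \tag{10}
$$

Use the oracle to construct rational piecewise linear functions $\bar f_i$, each with $O(1+nV/\epsilon)$ pieces, such that $|\bar f_i-f_i|\le\epsilon/(10n)$. Let $\bar p$ be the optimal value of (1) with these functions, so that $|\bar p-p^\star|\le\epsilon/10$. Fixing the pieces containing an optimum leaves a linear program. Hence some optimum has at most $m$ coordinates that are not endpoints of pieces.

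Put $\epsilon_0=\epsilon/(20\kappa+2\epsilon)$ and $M=\lceil2(m+1)/\epsilon_0\rceil$. Divide every piece into $M$ equal parts. Let $S_i$ consist of the points $(a_is,\bar f_i(s))$, where $a_i$ is the $i$th column of $A$ and $s$ ranges over the division points. If two such points coincide, keep either value of $s$. Add one slack block consisting of the points $(0,-j\epsilon/(10M))$ for $j=0,\dots,M$. This gives selection problems in dimension $d=m+1$, with targets $(b,\tau)$.

Any point of a piece is a mixture of a division point, with weight at least $1-2/M$, and the farther endpoint of the piece. The same holds for the slack block. So if $\tau\le\bar p\le\tau+\epsilon/10$, there is a feasible selection with impurity at most $2(m+1)/M\le\epsilon_0$.

For such a $\tau$, Theorem 2 finds a feasible selection with impurity at most $2\epsilon_0$, with probability at least $1/2$. Let $x_i$ be the mean of $s$ in block $i$. Then $x$ satisfies the constraints of (1) exactly, and (10) gives

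$$
\sum_if_i(x_i)\ge\tau-\epsilon/10-4\kappa\epsilon_0\ge p^\star-\epsilon/2.
$$

It remains to locate $\tau$. Let $\hat p$ be the largest last coordinate of a total whose first $m$ coordinates equal $b$. This is a linear program. Applying (10) to an optimal vertex shows that

$$
\hat p-2m\kappa-\epsilon\le\bar p\le\hat p.
$$

Thus it suffices to try $O(1+m\kappa/\epsilon)$ multiples of $\epsilon/10$, skipping infeasible targets. Evaluate the resulting feasible points to accuracy $\epsilon/4$, and return the best. Since $1/\epsilon_0=O(1+\kappa/\epsilon)$, the running time is as claimed. □

*Proof of Proposition 1.* For (a), suppose a 0-1 solution exists, so that $p^\star=0$. A feasible point with value at least $-1/(4\Delta)$ satisfies $\sum_i\min(x_i,1-x_i)\le1/(2\Delta)$. Rounding it changes each entry of $Ax$ by at most $1/2$. The residual is integral, so it is zero. We can therefore decide the instance by rounding and checking.

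For (b), every vertex of the feasible set has one coordinate equal to $1/2$ and all others integral. The objective is convex, so $p^\star=-1/4$. At termination, every rectangle must thus be infeasible or have a negative upper bound.

Consider the two layers of 0-1 points with coordinate sums $(n-1)/2$ and $(n+1)/2$. A rectangle containing a point from each layer contains their midpoint. This midpoint is feasible and has envelope value at least zero, which is not allowed.

A rectangle containing two points from the same layer also contains a point from the other layer, obtained by copying one suitable coordinate from the second point into the first. Hence each final rectangle contains at most one of the $2\binom n{(n-1)/2}$ points in the two layers. The final rectangles cover the cube, which proves the bound. □

## References

Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research 1(3):225–245

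Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. Journal of Computer and System Sciences 74(1):97–114

Bi Y, Tang A (2016) Refined Shapley-Folkman lemma and its application in duality gap estimation. arXiv:1610.05416

Brinkop H, Chen H, Chen L, Jansen K, Zhang G (2026) Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302

Dey S, Xu J (2026) Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley-Folkman perspective. arXiv:2601.19003

Dubois-Taine B, d'Aspremont A (2024) Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282

Eisenbrand F, Weismantel R (2020) Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Transactions on Algorithms 16(1), article 5

Erdős P, Rado R (1960) Intersection theorems for systems of sets. Journal of the London Mathematical Society 35:85–90

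Erdős P, Sárközy A (1992) Arithmetic progressions in subset sums. Discrete Mathematics 102(3):249–264

Huber B, Sturmfels B (1995) A polyhedral method for solving sparse polynomial systems. Mathematics of Computation 64:1541–1555

Jeroslow R (1974) Trivial integer programs unsolvable by branch-and-bound. Mathematical Programming 6:105–109

Kerdreux T, Colin I, d'Aspremont A (2017) An approximate Shapley-Folkman theorem. arXiv:1712.08559

Kulik A, Shachnai H (2010) There is no EPTAS for two-dimensional knapsack. Information Processing Letters 110(16):707–710

Micciancio D, Voulgaris P (2013) A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. SIAM Journal on Computing 42(3):1364–1391

Rohwedder L, Węgrzycki K (2025) Fine-grained equivalence for problems related to integer linear programming. In: Innovations in Theoretical Computer Science

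Srivastava V, Bullo F (2014) Knapsack problems with sigmoid utilities: approximation algorithms via hybrid optimization. European Journal of Operational Research 236:488–498

Tao T, Vu V (2006) Additive Combinatorics. Cambridge University Press

Udell M, Boyd S (2015) Maximizing a sum of sigmoids. Manuscript

Udell M, Boyd S (2016) Bounding duality gap for separable problems with linear constraints. Computational Optimization and Applications 64(2):355–378
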